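# A Sharp Threshold for Solving Square Jigsaw Puzzles Cut from Random Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the pieces of a pictorial jigsaw puzzle must be for the puzzle to be solvable. An image is drawn from a stationary, rapidly mixing random field whose law is invariant under quarter turns. It is cut into $n$ patches of $s\times s$ pixels, which are rotated and shuffled. We show that the threshold is $s_*=\log n/(2J)$, where $J$ is the mutual information per unit length across a straight cut. Above $s_*$, a polynomial-time algorithm correctly places all but $n^{1-\beta}$ patches. Below $s_*$, no algorithm finds a positive fraction of the neighbors, and none estimates the orientations better than chance. Nearest-neighbor graphs need patches twice as large, whatever metric is used, and perfect metrics need patches at least four times as large. When the sides are randomly corrupted, we determine the whole curve of optimal neighbor accuracy.

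## 1 Introduction

In a square jigsaw puzzle all pieces have the same shape, so the picture is the only evidence of how they fit together. In a type 2 puzzle, both the locations and the orientations of the pieces are unknown [12]. Solvers are observed to deteriorate when the pieces become smaller, more numerous or damaged. Experiments cannot tell whether the fault lies with the metric that compares sides, with the assembly procedure, or with the puzzle itself.

Huroyan, Lerman and Wu [14] split type 2 puzzles into a rotation problem (RotP) and a location problem (LocP). They solve RotP first, by applying the graph connection Laplacian (GCL) to an estimated connection graph. Their guarantee assumes that this graph is already very accurate, and they point out the gap between that assumption and the measurements available from an image. Their work raises four questions.

1. When can an accurate connection graph be estimated from the pixels?
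2. Can RotP be solved in a regime where LocP cannot?
3. What is the best possible accuracy when a constant fraction of the sides is corrupted?
4. How much is lost by relying on nearest neighbors, or on what they call a perfect metric?

We address these questions for a broad class of random images.

### 1.1 Previous Work

Jigsaw puzzles are NP-hard in the worst case [11]. Practical solvers combine a metric between sides with an assembly procedure [8, 12]. Son et al. [22, 23] found that loops and larger consistent configurations help when the pieces are small. Recent work treats eroded pieces [1, 6] and synchronization of learned relative poses [19]. These works do not determine when a puzzle is solvable.

The probabilistic theory has concentrated on the model of Mossel and Ross [17], in which each edge independently receives one of $q$ colors and neighboring sides match exactly. Bordenave, Feige and Mossel [5] and Nenadov, Pfister and Steger [18] located the uniqueness threshold for $n$ pieces at $q=n^{1/2+o(1)}$. Balister, Bollobás and Narayanan [3] and Martinsson [16] sharpened it to order $\sqrt n$. In an image, neighboring sides are only correlated and different edges are dependent. Moreover, nonuniqueness does not rule out recovering most neighbors or the orientations.

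Mutual information thresholds are known for aligning two shuffled databases [10]. Wang and Hu [24] treat independent objects seen in a fixed number of shuffled views. Their threshold involves a minimum over partitions of the views, a quantity also used in clustering and image registration [7, 20]. The partition condition in §5 is of the same kind and goes back to the strength of a network [9]. A puzzle, however, is a single dependent sample whose patches do not come sorted into views.

We borrow several ideas. The search over windows and the isoperimetric argument of Lemma 3.2 follow [5]. Condition (ii) of our test is a noisy analogue of Martinsson's control of repeated edge types [16]. Entropy comparisons for puzzles appear in [15]. Section 4 uses the idea of soft covering [13] and the variational bound of [4].

### 1.2 Our Contribution

For an undamaged or uniformly eroded puzzle we prove the following. Here $s$ is of order $\log n$, and each inequality holds with a fixed multiplicative margin.

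| Patch side | Result |
|---|---|
| $s<s_*$ | No solver recovers locations, neighbors or orientations (Theorem 4.1). |
| $s>s_*$ | Almost all patches are placed correctly in polynomial time (Theorem 3.3). |
| $s<2s_*$ | Nearest-neighbor matching fails for every metric, and this bound is sharp (Theorem 6.1). |
| $s<4s_*$ | No metric is perfect (Theorem 6.1). |

In particular, RotP and LocP have the same threshold. The orientations carry only $O(n)$ entropy, against $n\log n$ for the shuffle, so this conclusion requires an information estimate with error $o(n)$.

For randomly corrupted sides the transition is no longer all-or-nothing. Theorem 5.2 identifies the optimal neighbor accuracy with a connection probability in a randomly weighted lattice, and shows that polynomial-time solvers approach it. To our knowledge, these are the first sharp recovery results for puzzles cut from a random image. We do not determine the threshold for placing every single patch.

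### 1.3 Structure of This Paper

We describe the model in §2. In §3 we construct the connection graph and justify the resulting solver, and in §4 we prove the matching impossibility result. Corrupted puzzles are treated in §5 and pairwise metrics in §6. We conclude in §7. The supplemental material verifies our assumptions for Gaussian and Markov random fields.

## 2 Mathematical Formulation and Notation

### 2.1 Setting and Notation

Let $X=(X_a)_{a\in\mathbb Z^2}$ be a random field with values in a finite set or in $\mathbb R^{k_0}$. We assume that its law is invariant under translations and quarter turns, and that $X_A$ has a positive density $f_A$ for each finite $A$. For disjoint finite sets $A,B,D$, put
$$
i(A;B\mid D)=\log\frac{f_{A\cup B\cup D}\,f_D}{f_{A\cup D}\,f_{B\cup D}}(X),\qquad I(A;B\mid D)=\mathbb E\, i(A;B\mid D).
$$
Distances are measured in the sup norm, and $\|\cdot\|_8$ denotes the $L^8$ norm.

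**Definition 2.1.** The field is *regular* if there are $C,c>0$ with the following properties.

- **(R1)** $\|i(a;b\mid D)\|_8\le Ce^{-c|a-b|}$ for all distinct pixels $a,b$ and finite sets $D$ containing neither.
- **(R2)** Let $B_1,\dots,B_r$ be finite sets at mutual distances at least $g$, and let $\mathbb P_0$ be the product of the laws of the $X_{B_j}$. If $\delta=Ce^{-cg}<1$, then every event $E$ depending on these variables satisfies
$$\mathbb P(E)\le e^{\delta\sum_j|B_j|}\,\mathbb P_0(E)^{1-\delta}.$$

We assume throughout that $X$ is regular. Let $j_m(d)$ be the mutual information between two $m\times m$ squares that lie side by side with $d$ columns between them. Define
$$J_d=\lim_{m\to\infty}j_m(d)/m .$$
The limit exists by Lemma 2.3. The next proposition is proved in the supplemental material.

**Proposition 2.2.** *Subject to the invariance above, the following fields are regular:*

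*(a) finite-valued Gibbs fields with a bounded finite-range interaction and strong spatial mixing;*

*(b) Gaussian fields with exponentially decaying covariance and everywhere positive definite spectral density.*

*For a scalar field in (b), let $c_k$, $k\in\mathbb Z^2$, be the Fourier coefficients of the logarithm of its spectral density. Then*
$$J_0=\frac12\sum_{k_1\ge1,\ k_2\in\mathbb Z}k_1|c_k|^2. \tag{1}$$

**The puzzle.** Let $n=N^2$. To each *site* $x\in\{1,\dots,N\}^2$ we assign the cell $sx+\{1,\dots,s\}^2$. Each side $h$ of each cell loses its outermost $\eta_h$ rows of pixels, which are marked as missing. The *erosions* $\eta_h\ge0$ are i.i.d., bounded and independent of $X$. What remains of a cell is a *patch*. The solver receives the patches in uniformly random order, each turned by an independent uniform element of $\mathbb Z_4$.

The two sides $h,h'$ along an edge $e$ of the grid of sites are *partners*. The *weight* of $e$ is $J_e=J_{\eta_h+\eta_{h'}}$. We denote the extreme possible weights by $J_{\min}$ and $J_{\max}$ and assume that $J_{\min}>0$. The puzzle is *uniform* if the erosion is constant, and we then write $J$ for the common weight. This includes the usual undamaged puzzle, for which $J=J_0$.

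The laws of $X$ and $\eta_h$ are fixed and known to the solver. We let $n\to\infty$ with
$$s/\log n\to t\in(0,\infty).$$
Evaluating a density in a fixed number of variables counts as one computational step. "With high probability" means with probability tending to one.

**Accuracy.** An estimate of the connection graph names a proposed partner for each side. This specifies both an edge and a relative rotation. Its *neighbor accuracy* is the fraction of the $4n$ sides whose true partner is named. Every assembly gives such an estimate.

The *direct accuracy* of an assembly is the fraction of patches with the correct location and orientation. The *rotation accuracy* of an estimate of the orientations is the fraction that are correct. Both are maximized over the four global rotations, so the rotation accuracy is always at least $1/4$.

### 2.2 The Information Carried by a Side

Let $m$ be a large integer, let $g=\lceil\log^2m\rceil$, and suppose that $s\ge10m$. Along each side we place $m\times m$ *tiles*, resting on the outermost surviving row. Starting from each end of the side of the cell, we skip $3m$ pixels and lay tiles with gaps of $g$ pixels, stopping before we come within $g$ of the midpoint.

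Each side then has $M=s/(m+g)+O(1)$ tiles. The tiles of partners face each other in pairs. Any two tiles that do not face each other are at distance at least $g$. Note that $e^{-cg}$ decays faster than every power of $m$.

**Lemma 2.3.** *The limits $J_d$ exist. Fix the erosions, a patch $P$ and a union $U$ of other patches, and set*
$$W=i(P;U)-s\sum_{e\text{ joining }P\text{ to }U}J_e .$$
*Uniformly in these choices, $\|W\|_8=O(s)$ and $\mathbb P(|W|>\beta s)=O(s^{-2})$ for every fixed $\beta>0$. Consequently,*
$$\mathbb E|W|=o(s),\qquad \mathbb E(W-\beta s)_+=o(1). \tag{2}$$

*Proof.* The chain rule and (R1) give
$$\|i(A;B\mid D)\|_8\le C\,\Phi(A,B),\qquad \Phi(A,B):=\sum_{a\in A,\,b\in B}e^{-c|a-b|}. \tag{3}$$
In particular, $\|i(P;U)\|_8=O(s)$, and the information density of two facing tiles has norm $O(m)$.

Let $(A_j,B_j)$ be the facing pairs of tiles with $A_j\subset P$ and $B_j\subset U$. Let $A$ and $B$ be their unions. Then
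$$i(P;U)-i(A;B)=i(P\setminus A;U\mid A)+i(A;U\setminus B\mid B).$$
We bound the right-hand side by (3). Each side shared by $P$ and $U$ is crossed by $s-Mm=O(m+sg/m)$ lines of pixels that miss its tiles, and each such line contributes $O(1)$. The pixels behind the tiles contribute $O(se^{-cm/2})$. The patches that share no side with $P$ contribute $O(1)$ in total.

For a sequence of disjoint sets, write $T((F_j))=\sum_j i(F_j;\bigcup_{l<j}F_l)$. Then
$$i(A;B)-\sum_j i(A_j;B_j)=T((A_j\cup B_j))-T((A_j))-T((B_j)).$$
By (3), each term on the right has norm $O(sm\,e^{-cg/2})$. Therefore
$$\Big\|i(P;U)-\sum_j i(A_j;B_j)\Big\|_8=O(m+sg/m). \tag{4}$$

Take $U$ to be a single neighbor across a gap of $d$ columns. Taking expectations in (4) gives
$$|I(P;U)/s-j_m(d)/m|=O(m/s+g/m). \tag{5}$$
Compare two values of $m$ and let $s\to\infty$. It follows that $j_m(d)/m$ is a Cauchy sequence and that $j_m(d)/m=J_d+O(g/m)$.

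Now take $m=\lfloor s^{1/3}\rfloor$. The error in (4) is $O(s^{2/3}\log^2s)$. So is the difference between $s\sum J_e$ and the mean of $\sum_j i(A_j;B_j)$. The relative entropy of the tile pairs with respect to independent pairs is $\mathbb E\,T((A_j\cup B_j))$. By Pinsker's inequality, they are within total variation $O(s^{-2})$ of being independent.

For independent pairs, the Marcinkiewicz–Zygmund inequality bounds the $L^8$ norm of the centered sum by $O(m\sqrt M)=O(s^{2/3})$. Markov's inequality now gives the tail bound. Finally, Hölder's inequality gives $\mathbb E[|W|;\,|W|>\beta s]=O(s\cdot s^{-7/4})$, which implies (2). ∎

## 3 A Framework for Constructing the Connection Graph

In §3.1 we define a test for small groups of patches. In §3.2 we use it to build the connection graph, and in §3.3 we prove that the construction works above the threshold.

### 3.1 Testing a Placement

Let $h,h'$ be sides of two different patches, and put the patches next to each other so that $h$ meets $h'$. Their tiles form $M$ facing pairs. At each pair, evaluate the information density of two $m\times m$ squares with a gap of $\eta_h+\eta_{h'}$ columns. The *score* $S(h,h')$ is the sum of these $M$ values.

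A *placement* $\varphi$ puts distinct oriented patches on the sites of a finite connected set $F\subset\mathbb Z^2$. Each edge $e$ of $F$ has a weight $J_e$, which can be read from the visible erosions. An edge is *true* if the sides that meet on it are partners, and *false* otherwise. Let $J(\varphi)$ be the total weight of the false edges.

The components of the graph of true edges are called *fragments*. A fragment is a rigidly moved part of the original image. Hence an edge is false exactly when it joins different fragments. For fixed $F$ there are $O(n^k)$ placements with $k$ fragments, and $O(n^{k-1})$ if the patch at one site is prescribed.

Fix a bound $L$ on the number of sites. Let $\kappa\in(0,1]$ be the smallest positive number of the form $tw-j$, where $w$ is a sum of at most $2L$ possible weights and $j\in\mathbb Z$. Put $\varepsilon=\kappa/(12Lt)$. A placement *passes* if both of the following hold:

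- **(i)** $S(h,h')\ge(J_e-\varepsilon)s$ whenever $h$ and $h'$ meet on an edge $e$;
- **(ii)** $S(h,h')\le\varepsilon s$ for every other pair of sides of two different patches of the placement.

Condition (ii) controls the dependence created when a placement contains two partners but separates them.

**Lemma 3.1.** *There are a tile size $m$ and $\beta>0$, independent of $n$, such that the following holds for large $n$, conditionally on the erosions and the shuffle. All placements have at most $L$ sites.*

*(a) A placement $\varphi$ passes with probability at most $n^{-tJ(\varphi)+\kappa/2}$. In particular, if $tJ(\varphi)$ exceeds an integer $j$, this probability is at most $n^{-j-\kappa/2}$.*

*(b) Consider $u$ placements without false edges. Suppose that no patch of one equals, or is a true neighbor of, a patch of another. Then they all fail with probability at most $n^{-\beta u}$.*

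*Proof.* We apply (R2) to the tiles of the patches involved. Two tiles that face each other in the original image form one set $B_j$, and every other tile is a set by itself. Each placement contributes at most $4Lsm$ pixels, and $\delta m^2\to0$ as $m\to\infty$.

(a) Let $\mathbb Q$ be the law under which all tiles are independent. Then
$$\frac{d\mathbb P_0}{d\mathbb Q}=\exp\sum_{\text{partners }\{h,h'\}\text{ in }\varphi}S(h,h').$$
There are at most $2L$ false edges and at most $2L$ pairs of partners that do not meet in $\varphi$. If $\varphi$ passes, then (i) and (ii) give
$$\sum_{\text{partners}}S\le\sum_{\text{edges of }F}S-sJ(\varphi)+4L\varepsilon s .$$
Each side lies on at most one edge of $F$, so $\mathbb E_{\mathbb Q}\exp\sum_{\text{edges}}S=1$. Hence $\mathbb P_0(\text{pass})\le e^{-sJ(\varphi)+4L\varepsilon s}$. For large $m$, (R2) yields $\mathbb P(\text{pass})\le e^{-sJ(\varphi)+5L\varepsilon s}$. The claim follows because $5L\varepsilon t<\kappa/2$.

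(b) Under $\mathbb P_0$, the score of an edge is a sum of $M$ independent copies of a variable $\ell$ with $\mathbb E\ell^2=O(m^2)$ and $\mathbb Ee^{-\ell}=1$. For large $m$ and then large $n$, we have $M\,\mathbb E\ell\ge(J_e-\varepsilon/2)s$. The inequality $e^{-y}\le1-y+\frac12y^2\max(1,e^{-y})$ gives
$$\mathbb Ee^{-\lambda\ell}\le\exp(-\lambda\,\mathbb E\ell+C'\lambda^2m^2),\qquad 0\le\lambda\le\tfrac12 .$$
Taking $\lambda=\varepsilon/(4C'm)$ shows that (i) fails at a given edge with $\mathbb P_0$-probability at most $e^{-\varepsilon^2s/(16C'm)}$.

The pairs in (ii) are not partners, so $\mathbb E_0e^{S}=1$ for each of them. Each violates (ii) with probability at most $e^{-\varepsilon s}$. The $u$ placements are independent under $\mathbb P_0$. By (R2), they all fail with probability at most
$$\Big(C_L\exp\Big[4\delta Lsm-(1-\delta)\frac{\varepsilon^2s}{16C'm}\Big]\Big)^u .$$
For large $m$ the exponent is a negative multiple of $s$. ∎

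### 3.2 The Window Algorithm

Fix an erosion value $d$ and an integer $K$. Put $R=2K+1$, $L=R^2$ and $\Lambda=\{K+1,\dots,N-K\}^2$. A *window* is a placement on $\{-K,\dots,K\}^2$.

**Algorithm 1.**

1. List all passing windows in which every side has erosion $d$. Call their central patches *anchors*.
2. Form the connection graph by joining each side of the central patch of each listed window to the side that it meets.
3. Assemble the largest connected component by propagating rotations and locations along a spanning tree.
4. Translate this component so that as many of its anchors as possible lie in $\Lambda$. Complete the assembly arbitrarily.

The running time is $n^{O(K^2)}$.

### 3.3 Theoretical Justification of the Window Algorithm

**Lemma 3.2.** *(a) A partition of the $R\times R$ grid into $k$ parts cuts at least $2(k-1)R/(R+1)$ edges.*

*(b) Let $\alpha>\frac12+\frac2K$. If a window has a false edge at its central site, then its restriction to some rectangle has $k$ fragments and $w$ false edges with $\alpha w>k$.*

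*Proof.* (a) A part with $a$ sites has perimeter at least $4\sqrt a$. By concavity, $\sqrt a\ge(a+R)/(R+1)$ for $1\le a\le R^2$. If $w$ edges are cut, summing the perimeters gives $2w+4R\ge4R(R+k)/(R+1)$, which is the claim.

(b) Suppose first that the window has $w\ge K$ false edges. Then (a) gives $k\le1+w(R+1)/(2R)<\alpha w$.

Otherwise, some row above the center and some row below it contain no false edge. The same holds for a column on each side. Restrict the window to the rectangle bounded by these four lines. Its border lies in one fragment. Each of the other $k-1\ge1$ fragments has at least four boundary edges, and so does their union. Together these boundaries count every false edge twice. Thus $2w\ge4(k-1)+4$, and $\alpha w>k$. ∎

**Theorem 3.3.** *Suppose that $\mathbb P(\eta_h\ne d)=p$ and $\alpha:=tJ_{2d}>1/2$. Run Algorithm 1 with $K$ such that $\alpha>\frac12+\frac2K$.*

*(a) With high probability the connection graph has no false edge. The expected size of its largest component is at least $(1-C_Kp-o(1))n$.*

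*(b) If the puzzle is uniform, so that $p=0$ and $t>1/(2J)$, then for some $\beta'>0$ the direct accuracy is at least $1-n^{-\beta'}$ with high probability.*

*Proof.* **Step I: There are no false edges.** The restriction of a passing window to a rectangle also passes. By Lemma 3.2(b), a false edge in the connection graph therefore requires a passing placement on a rectangle with $k$ fragments and $tJ(\varphi)>k$. By Lemma 3.1(a), the expected number of such placements is $\sum_{k\le L}O(n^k)\,n^{-k-\kappa/2}=o(1)$.

**Step II: There is a large component.** Call $x\in\Lambda$ *bad* if the original window around $x$ fails the test or contains an erosion other than $d$. By Lemma 3.1(b), any $u$ sites at mutual distances greater than $R$ are all bad with probability at most $\zeta^u$, where $\zeta=4R^2p+n^{-\beta}$.

Suppose that $x,y\in\Lambda$ are not joined by true edges of the connection graph. Then some minimal edge cut of the grid $\Lambda$ separates them and has only bad endpoints. A minimal cut with $l$ edges is a dual cycle or a dual path between two boundary points. If $l<N/4$, it lies within distance $2l$ of $x$ or $y$. Hence, for every $l$, there are $O(l^23^l)$ such cuts. Each has at least $\lceil l/C'_K\rceil$ endpoints at mutual distances greater than $R$. It follows that
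$$\mathbb P(x\text{ and }y\text{ are not joined})\le\min\Big\{1,\sum_{l\ge1}O(l^23^l)\,\zeta^{\lceil l/C'_K\rceil}\Big\}\le C''_K\,\zeta. \tag{6}$$
Fixing $x$ and summing over $y$ proves (a).

**Step III: The translation is correct.** Let $p=0$. By (6) and Markov's inequality, with high probability one component contains all but $n^{1-\beta/2}$ sites of $\Lambda$. Likewise, all but $o(N)$ sites on the four extreme lines of $\Lambda$ are anchors in this component. By Step I, the component is assembled correctly up to a rigid motion.

A patch from outside $\Lambda$ can be an anchor only through a window with $k\ge2$ fragments. By Lemma 3.2(a), such a window has $tJ(\varphi)>k-1$. Since its central patch is prescribed, Lemma 3.1(a) shows that this happens with probability $O(n^{-\kappa/2})$. Thus, with high probability, only $o(N)$ anchors come from outside $\Lambda$.

Any incorrect translation moves a whole extreme line out of $\Lambda$. It loses at least $N-o(N)$ anchors and gains $o(N)$. The algorithm therefore chooses the correct translation, and at most $n^{1-\beta/2}+O(N)$ patches are misplaced. ∎

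The theorem starts from the pixels and assumes no preliminary estimate of the graph. Part (a) also tolerates a corruption rate that does not decrease with $n$.

## 4 Orientations Cannot Be Recovered Before Locations

Consider a uniform puzzle, and let $\mu$ be the law of one patch. We show that below the threshold the patches are within relative entropy $o(n)$ of independent samples from $\mu$. This remains true after revealing their orientations and their locations modulo a large integer.

**Theorem 4.1.** *Let the puzzle be uniform and let $t<1/(2J)$. For every solver, regardless of its running time, the direct and neighbor accuracies tend to $0$ and the rotation accuracy tends to $1/4$ in probability.*

*Proof.* Put $K=s^2$. The *class* of a site is its residue modulo $K$, an element of $\{0,\dots,K-1\}^2$. List the sites class by class, with the classes in lexicographic order and a uniformly random order inside each class. Let $Z_1,\dots,Z_n$ be the contents of the corresponding patches, in their original orientations. We first prove that
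$$\mathrm{KL}\big(\operatorname{law}(Z_1,\dots,Z_n)\,\|\,\mu^{\otimes n}\big)=\sum_jI(Z_j;Z_{<j})=o(n). \tag{7}$$

**Step I: Reduction to ordinary indices.** The variable $Z_j$ is independent of the first $j-1$ sites of the list, so conditioning on these sites can only increase the $j$th term. Given these sites, let $U$ be the union of their patches. The next site $\xi$ is uniform on the set $V$ of unlisted sites of the current class. Write $P_x$ for the patch at $x$ and $Z=Z_j$. By (3),
$$I(Z;X_U)\le I(Z;\xi,X_U)=\frac1{|V|}\sum_{x\in V}I(P_x;U)=O(s). \tag{8}$$

Call $j$ *ordinary* if $|V|\ge n/K^3$ and neither coordinate of the current class is $0$ or $K-1$. There are $O(n/K)$ other indices, and by (8) they contribute $O(ns/K)=o(n)$. It remains to show that $I(Z;X_U)=o(1)$ uniformly over ordinary indices.

**Step II: An ordinary index.** Each $x\in V$ has at most two listed neighbors. Choose $\beta>0$ with $t(2J+\beta)<1$ and put $\theta=e^{(2J+\beta)s}$. Then $\theta/|V|\to0$.

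Let $U_x$ be the part of $U$ in the eight cells surrounding $x$. Let $q_x$ be the minimum of $\theta$ and the density, with respect to $\mu$, of the conditional law of $X_{P_x}$ given $X_{U_x}$. By (3), $I(P_x;U)=I(P_x;U_x)+o(1)$. By (2),
$$I(P_x;U_x)-\mathbb E\log q_x(X_{P_x})=\mathbb E\big(i(P_x;U_x)-\log\theta\big)_+=o(1).$$
Consequently,
$$I(Z;\xi,X_U)=\mathbb E\log q_\xi(Z)+o(1). \tag{9}$$

The numbers $q_x(Z)/\sum_{y\in V}q_y(Z)$ form a probability vector determined by $(Z,X_U)$. Since cross entropy is at least entropy,
$$I(Z;\xi\mid X_U)=\log|V|-H(\xi\mid Z,X_U)\ge\mathbb E\log\frac{q_\xi(Z)}{|V|^{-1}\sum_yq_y(Z)}. \tag{10}$$
Subtract (10) from (9) and apply Jensen's inequality:
$$I(Z;X_U)\le\log\Big(\frac1{|V|^2}\sum_{x,y\in V}\mathbb E\,q_y(X_{P_x})\Big)+o(1).$$

The terms with $x=y$ are at most $\theta$. If $x\ne y$, then $P_x$ and $U_y$ are at distance at least $(K-2)s$. By (3) and Pinsker's inequality, their contents are within total variation $e^{-cs^3/3}$ of being independent. Under independence the expectation is at most $1$. Hence
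$$I(Z;X_U)\le\log\big(1+\theta/|V|+\theta e^{-cs^3/3}\big)+o(1)=o(1).$$
This proves (7).

**Step III: Consequences for a solver.** Rotate and shuffle the list, and run the solver on the result. Let $\mathbb Q$ describe the same experiment when $Z_1,\dots,Z_n$ are independent. By (7) and data processing, every event $E$ satisfies
$$\mathbb P(E)\log\frac1{\mathbb Q(E)}\le o(n)+\log2 .$$
It therefore suffices to show that each kind of success implies an event whose $\mathbb Q$-probability is exponentially small in $n$.

The law $\mu$ is invariant under quarter turns. Under $\mathbb Q$, the solver's output is thus independent of the rotations and classes of the patches. The rotations are i.i.d. uniform. The classes are a uniformly random arrangement of a multiset with multiplicities at most $2n/K^2$. Fix $\delta\in(0,1/4)$ and let $j=\lceil\delta n\rceil$.

- A rotation accuracy above $1/4+\delta$ has $\mathbb Q$-probability at most $4e^{-2\delta^2n}$.
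- A direct accuracy above $\delta$ requires that some global rotation of the assembly gives $j$ patches their correct classes. This has $\mathbb Q$-probability at most $4\cdot2^n(4/K^2)^j$.
- A neighbor accuracy above $4\delta$ gives at least $8\delta n$ true edges, of which $j$ are disjoint. Then $j$ disjoint proposed pairs have adjacent classes modulo $K$. This has $\mathbb Q$-probability at most $2^{4n}(16/K^2)^j$.

Since $K\to\infty$, all three bounds are exponentially small. ∎

Invariance under quarter turns is essential for the statement about orientations. Without it, the texture of a single patch may reveal its orientation. The theorem shows that when there is no such cue, comparing patches does not solve RotP at any smaller scale than LocP.

## 5 Optimal Accuracy for Corrupted Puzzles

We now allow any bounded law of the erosions. For example, let $\eta_h$ be $1$ with probability $p$ and $0$ otherwise. This models the corruption experiment of [14], except that corrupted rows are marked instead of overwritten.

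Give the edges of $\mathbb Z^2$ i.i.d. weights with the law of $J_e$. For a partition $\mathcal P$ of a finite set of sites, let $J(\mathcal P)$ be the total weight of the edges that join different parts.

**Definition 5.1.** A finite set is *$t$-rigid* if
$$tJ(\mathcal P)>|\mathcal P|-1$$
for each of its partitions into at least two parts. Let $\mathcal A(t)$ be the probability that $(0,0)$ and $(1,0)$ belong to a common finite $t$-rigid set.

Rigid sets are connected. The function $\mathcal A$ is nondecreasing, so it equals its right limit $\mathcal A(t+)$ for all but countably many $t$.

**Theorem 5.2.** *(a) For every $\delta>0$, some polynomial-time solver has expected neighbor accuracy at least $\mathcal A(t)-\delta-o(1)$.*

*(b) Every solver has expected neighbor accuracy at most $\mathcal A(t+)+o(1)$.*

*In particular, the optimal expected neighbor accuracy converges to $\mathcal A(t)$ at every continuity point of $\mathcal A$.*

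*Proof of (a).* Choose $L$ so that a given edge lies in a rigid set of at most $L$ sites with probability at least $\mathcal A(t)-\delta$. For each side $h$, search for a passing placement on at most $L$ sites that is rigid for its visible weights and in which $h$ meets another side. If one is found, name that side.

A rigid placement with $k\ge2$ fragments has $tJ(\varphi)>k-1$. By Lemma 3.1(a), the probability that some such placement containing $h$ passes is $O(n^{-\kappa/2})$. If the true edge at $h$ lies in a rigid set of at most $L$ sites, the original placement of that set passes with probability $1-o(1)$, by Lemma 3.1(b). The $O(N)$ sides near the border are negligible. ∎

*Proof of (b).* Fix $\gamma\in(0,1)$ and an integer $K\ge2$, and put $t'=t/(1-\gamma)$. We condition on the erosions, and all estimates are uniform in them. Constants denoted by $C$ do not depend on $K$ or $\gamma$.

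**Step I: Revealing the rigid parts.** Divide the sites into $K\times K$ blocks, with $O(N)$ sites left over. The *type* of a block is its pattern of erosions. For each type, choose a partition $\mathcal P$ of the block that maximizes
$$|\mathcal P|-t'J(\mathcal P), \tag{11}$$
and has the most parts among the maximizers. Every part is $t'$-rigid, since otherwise it could be split without decreasing (11). Write $\mathcal P_b$ for the partition of block $b$.

For each type and each part of its partition, list the contents of that part in all blocks of that type. Put the lists in independent uniformly random orders. Let $Y$ consist of these lists and the leftover patches, and let $\sigma$ be the unknown assignment of list entries to blocks.

The puzzle can be simulated from $Y$. Conditioning on the additional randomness, we may regard the solver as a function of $Y$.

**Step II: A lower bound on $H(\sigma\mid Y)$.** There are finitely many types, so Stirling's formula gives
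$$H(\sigma)\ge\sum_b|\mathcal P_b|\log n-O(n).$$
The product of the marginal laws of the entries and leftover patches does not depend on $\sigma$. Hence $I(\sigma;Y)$ is at most the relative entropy of the law of $Y$ given $\sigma$ with respect to this product.

For a set $F$ of sites, the chain rule and (2) show that the relative entropy of its patches with respect to independent patches is $s\sum_{e\subset F}J_e+o(s)|F|$. Apply this to the whole puzzle and subtract its values on the parts. Only $O(N)+2n/K$ edges lie outside the blocks, so
$$I(\sigma;Y)\le s\Big(\sum_bJ(\mathcal P_b)+Cn/K+o(n)\Big).$$
Therefore
$$H(\sigma\mid Y)\ge\Big[\sum_b\big(|\mathcal P_b|-tJ(\mathcal P_b)\big)-\frac{Cn}K-o(n)\Big]\log n. \tag{12}$$

**Step III: An upper bound given coarse locations.** Divide the blocks into $\lfloor n^\gamma\rfloor$ fixed groups, each of size at most $n^{1-\gamma}$. Let $\Gamma$ record, for each entry, the group of the block from which it came.

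Fix a block $b$. A *candidate* for $b$ selects, for each part of $\mathcal P_b$, an entry of the corresponding list that came from the group of $b$. A candidate is a placement on $L=K^2$ sites. The set of passing candidates is determined by $(Y,\Gamma)$. Let $Z_b$ be its size.

Merging the parts whose entries came from the same block gives a coarsening $\mathcal Q$ of $\mathcal P_b$. At most $n^{(1-\gamma)|\mathcal Q|}$ candidates give a particular $\mathcal Q$, and their false edges have total weight $J(\mathcal Q)$. By maximality in (11),
$$(1-\gamma)|\mathcal Q|-tJ(\mathcal Q)\le v_b:=(1-\gamma)|\mathcal P_b|-tJ(\mathcal P_b).$$
The partition with one part shows that $v_b>0$. Lemma 3.1(a) now gives $\mathbb EZ_b\le n^{v_b+1}$ for large $n$.

The true content of $b$ is a candidate, and it passes with probability $1-o(1)$. Its entropy given $(Y,\Gamma)$ is therefore at most
$$\log2+\mathbb E\log(1+Z_b)+o(1)K^2\log n\le(v_b+1+o(1))\log n .$$
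Summing over the at most $n/K^2$ blocks bounds $H(\sigma\mid Y,\Gamma)$. Since $\Gamma$ is a function of $\sigma$, subtracting from (12) yields
$$H(\Gamma\mid Y)\ge\Big[\gamma\sum_b|\mathcal P_b|-\frac{Cn}K-o(n)\Big]\log n. \tag{13}$$

**Step IV: Correct guesses compress $\Gamma$.** Merge two parts of a block whenever the solver correctly names a pair of partners between them. Let $r$ be the total decrease in the number of parts.

Given $Y$, we can describe $\Gamma$ by indicating which guesses are correct and internal to a block, and then giving one group for each merged part. Thus
$$H(\Gamma\mid Y)\le4n\log2+\Big(\sum_b|\mathcal P_b|-\mathbb Er\Big)\gamma\log n .$$
Comparison with (13) gives $\mathbb Er\le Cn/(\gamma K)+o(n)$.

By maximality in (11), the edges absorbed by these merges have total weight at most $r/t'$. There are thus at most $r/(tJ_{\min})$ of them. Every other correctly named edge lies either outside the blocks or inside a $t'$-rigid part. Averaging over the erosions, the expected neighbor accuracy is at most
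$$\mathcal A(t')+\frac{C}{\gamma K}+o(1).$$
Let $K\to\infty$ and then $\gamma\to0$. ∎

The maximization in (11) also describes the random-bond Potts model in the limit of infinitely many states [2]. Here the number of patches plays the role of the number of states. The next proposition shows that any randomness in the weights spreads the transition over an interval.

**Proposition 5.3.** *We have $\mathcal A(t)=0$ for $t\le1/(2J_{\max})$, and $\mathcal A(t)=1$ for $t>1/(2J_{\min})$. For $1/(2J_{\max})<t<1/(2J_{\min})$ we have $0<\mathcal A(t)<1$.*

*Proof.* A set $F$ spans at most $2|F|-2$ edges. If $|F|\ge2$ and all its weights are at most $1/(2t)$, the partition into single sites shows that $F$ is not rigid. On the other hand, by Lemma 3.2(a), a large square whose weights all exceed $1/(2t)$ is rigid. These facts give every assertion except $\mathcal A(t)<1$.

Suppose that $2(1+\delta)tJ_{\min}\le1$ for some $\delta>0$. Let $F$ contain the origin and at least one other site, and put $F_r=F\cap[-r,r]^2$. Since $1\le|F_r|\le(2r+1)^2$, there is $r<r_0(\delta)$ with $|F_{r+1}|\le(1+\delta)|F_r|$.

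With positive probability all weights in $[-r_0,r_0]^2$ equal $J_{\min}$. On this event, if $F=F_r$, then $F$ is not rigid by the first paragraph. Otherwise, splitting off the sites of $F_r$ gives $|F_r|+1$ parts and cuts at most $2|F_{r+1}|\le2(1+\delta)|F_r|$ edges. Again $F$ is not rigid. ∎

## 6 Limits of Pairwise Metrics

A *metric* is any measurable real function $\Delta(z,z')$ of two oriented patches placed side by side. It may depend on $n$ and on the law of $X$. The Mahalanobis gradient compatibility of [12] is an example. As in [14], the metric is *perfect* for a puzzle if all pairs of partners have smaller values than all other pairs of sides.

**Theorem 6.1.** *Let the puzzle be uniform.*

*(a) If $t<1/J$, there is $\beta>0$ such that the following holds for every sequence of metrics. With high probability, all but $o(n)$ sides have at least $n^\beta$ wrong sides that are at least as close as their partner.*

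*(b) If $t>1/J$, there is a metric for which, with high probability, all but $o(n)$ sides have their partner as unique nearest neighbor.*

*(c) If $t<2/J$, then for every sequence of metrics, the probability of being perfect tends to zero.*

*Proof.* For (b), let $\Delta$ be $0$ if the placement of the two patches passes and $1$ otherwise. Two adjacent sites form a rigid set, so the proof of Theorem 5.2(a) applies with $L=2$.

For (a) and (c), fix two adjacent patches. Let $\pi$ be their joint law and put $i=\log(d\pi/d\mu^{\otimes2})$. By Lemma 2.3, there is $\theta=n^{tJ+o(1)}$ with $\pi(e^i>\theta)\to0$.

Choose $2u=n^{1-o(1)}$ further sites, at distance at least $s$ from one another and from the fixed pair. Their patches are at least $s(s-1)$ pixels apart. By (3) and Pinsker's inequality, up to total variation $o(1)$ they are i.i.d. with law $\mu$ and independent of the pair.

(a) Put $r(z,z')=\mu\{y:\Delta(z,y)\le\Delta(z,z')\}$. Then $\mu^{\otimes2}(r\le a)\le a$ for every $a\ge0$, and so
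$$\pi(r\le a)\le\theta a+o(1).$$
Choose $\beta>0$ with $tJ+2\beta<1$ and take $a=n^{2\beta-1}$. With high probability $r>a$. Given the pair, the number of further patches that are at least as close as the partner is then binomial with mean at least $n^{2\beta-o(1)}$. It exceeds $n^\beta$ with high probability. Markov's inequality over the sides completes the proof.

(c) Fix $\delta\in(0,1)$ and choose $a$ with $\pi(\Delta<a)\le\delta\le\pi(\Delta\le a)$. Put $\psi=e^i\,\mathbf 1\{\Delta\le a,\ e^i\le\theta\}$. Split the further patches into two sets of size $u$, and let $G$ be the sum of $\psi$ over the $u^2$ pairs between them.

Under independence, $\mathbb EG\ge(\delta-o(1))u^2$. Also, $\mathbb E\psi^2\le\theta$, and the conditional mean of $\psi$ given either argument is at most $1$. Hence
$$\operatorname{Var}G\le u^2\theta+2u^3=o(u^4).$$
So with high probability some pair of sides that are not partners has $\Delta\le a$. The fixed pair of partners has $\Delta\ge a$ with probability at least $1-\delta$. The metric is therefore perfect with probability at most $\delta+o(1)$. ∎

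For $s_*<s<2s_*$ the puzzle can thus be almost completely solved in polynomial time, although every nearest-neighbor graph with random tie-breaking contains only $o(n)$ true edges. In this range, improving the metric cannot repair the nearest-neighbor initialization used in [14]. Larger configurations do help: a patch in a large window is supported by about two edges instead of one. This agrees with the empirical advantage of loops reported in [22, 23].

## 7 Conclusion

For regular random images, the information per unit length across a cut determines the patch size at which a square jigsaw puzzle becomes solvable. Orientations and locations become recoverable at the same size, which is half of what nearest-neighbor matching needs. Under random corruption, the optimal neighbor accuracy is the density of edges that lie in rigid sets.

Three questions remain open. First, our solver may misplace $n^{1-\beta}$ patches, and we have not determined when perfect reconstruction is possible. Second, the exponent of its running time grows as $s$ approaches $s_*$. It would be useful to know whether a fixed exponent suffices. Third, regularity excludes fields with long-range correlations, which are closer to natural photographs. For such fields, distant patches may carry information that changes the threshold.

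## References

[1] N. Alali and O. Ben-Shahar, *Fix the match, not the solver: STITCH, a self-supervised compatibility measure for eroded visual puzzles*, arXiv:2610.13176.

[2] J.-Ch. Anglès d'Auriac, F. Iglói, M. Preissmann and A. Sebő, *Optimal cooperation and submodularity for computing Potts' partition functions with a large number of states*, J. Phys. A, 35 (2002).

[3] P. Balister, B. Bollobás and B. Narayanan, *Reconstructing random jigsaws*, arXiv:1707.04730.

[4] D. Barber and F. Agakov, *The IM algorithm: a variational approach to information maximization*, NIPS, 2003.

[5] C. Bordenave, U. Feige and E. Mossel, *Shotgun assembly of random jigsaw puzzles*, Random Structures Algorithms, 56 (2020).

[6] D. Bridger, D. Danon and A. Tal, *Solving jigsaw puzzles with eroded boundaries*, CVPR, 2020.

[7] C. Chan, A. Al-Bashabsheh, Q. Zhou, T. Kaced and T. Liu, *Info-clustering: a mathematical theory for data clustering*, IEEE Trans. Mol. Biol. Multi-Scale Commun., 2 (2016).

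[8] T. S. Cho, S. Avidan and W. T. Freeman, *A probabilistic image jigsaw puzzle solver*, CVPR, 2010.

[9] W. H. Cunningham, *Optimal attack and reinforcement of a network*, J. ACM, 32 (1985).

[10] O. E. Dai, D. Cullina and N. Kiyavash, *Database alignment with Gaussian features*, arXiv:1903.01422.

[11] E. D. Demaine and M. L. Demaine, *Jigsaw puzzles, edge matching, and polyomino packing: connections and complexity*, Graphs Combin., 23 (2007).

[12] A. C. Gallagher, *Jigsaw puzzles with pieces of unknown orientation*, CVPR, 2012.

[13] T. S. Han and S. Verdú, *Approximation theory of output statistics*, IEEE Trans. Inform. Theory, 39 (1993).

[14] V. Huroyan, G. Lerman and H.-T. Wu, *Solving jigsaw puzzles by the graph connection Laplacian*, SIAM J. Imaging Sci., 13 (2020); arXiv:1811.03188.

[15] A. Martinsson, *Shotgun edge assembly of random jigsaw puzzles*, arXiv:1605.07151.

[16] A. Martinsson, *A linear threshold for uniqueness of solutions to random jigsaw puzzles*, arXiv:1701.04813.

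[17] E. Mossel and N. Ross, *Shotgun assembly of labeled graphs*, arXiv:1504.07682.

[18] R. Nenadov, P. Pfister and A. Steger, *Unique reconstruction threshold for random jigsaw puzzles*, arXiv:1605.03043.

[19] S. Pahari, A. Aich Roy and U. Bhattacharya, *JigSync: gauge-resolved synchronization for jigsaw reassembly under unknown piece orientation*, arXiv:2609.18379.

[20] R. K. Raman and L. R. Varshney, *Universal joint image clustering and registration using partition information*, ISIT, 2017.

[21] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1*, Amer. Math. Soc., 2005, Chapter 6.

[22] K. Son, J. Hays and D. B. Cooper, *Solving square jigsaw puzzles with loop constraints*, ECCV, 2014.

[23] K. Son, D. Moreno, J. Hays and D. B. Cooper, *Solving small-piece jigsaw puzzles by growing consensus*, CVPR, 2016.

[24] R. Wang and J. Hu, *Shared information governs multi-view planted matching*, arXiv:2611.32892.

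## Supplemental Material

### A Proof of Proposition 2.2

**Gibbs fields.** Strong spatial mixing means the following. For every finite region and every pixel $a$ in it, changing the boundary condition at one pixel $b$ changes the conditional law of $X_a$ by at most $Ce^{-c|a-b|}$ in total variation. This holds, for example, under Dobrushin's uniqueness condition.

Apply this property to a large box with $D\cup\{b\}$ removed, and let the box grow. The same property shows that the influence of the outer boundary vanishes. All conditional probabilities of $X_a$ are bounded below, because the interaction is bounded. Thus $|i(a;b\mid D)|\le C'e^{-c|a-b|}$ pointwise, which gives (R1). In the setting of (R2), the chain rule gives
$$\log\frac{d\mathbb P}{d\mathbb P_0}\le C''e^{-cg/2}\sum_j|B_j| .$$
This proves (R2) after adjusting the constants.

**Gaussian fields.** The covariance matrix $\Sigma_F$ of every finite set $F$ has its spectrum in a fixed interval $[\lambda_0,\lambda_1]\subset(0,\infty)$. Conjugate $\Sigma_F$ by the diagonal matrix with entries $e^{c'|\cdot-a|}$. For small $c'>0$, exponential decay of the covariance shows that this changes $\Sigma_F$ by at most $\lambda_0/2$ in norm. Hence
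$$\|\Sigma_F^{-1}(a,b)\|\le2\lambda_0^{-1}e^{-c'|a-b|}.$$
This is the Combes–Thomas argument.

Take $F=D\cup\{a,b\}$. The conditional precision matrix of $(X_a,X_b)$ given $X_D$ is a principal block of $\Sigma_F^{-1}$. The conditional canonical correlations $\rho_j$ are therefore bounded away from $1$ and are $O(e^{-c'|a-b|})$. The variable $i(a;b\mid D)$ has the law of
$$\sum_{j\le k_0}\Big(-\tfrac12\log(1-\rho_j^2)+\rho_j\xi_j\xi_j'\Big),$$
where the $\xi_j,\xi'_j$ are independent standard normal variables. This proves (R1).

For (R2), let $\Sigma$ be the covariance on $\bigcup_jB_j$ and let $\Sigma_0$ be its block diagonal part. The eigenvalues of $\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$ are $1+\omega_j$, where $|\omega_j|\le\omega:=C'e^{-c'g}$. If $\delta_0=4\omega<1$, Gaussian integration gives
$$\Big\|\frac{d\mathbb P}{d\mathbb P_0}\Big\|_{L^{1/\delta_0}(\mathbb P_0)}=\prod_j(1+\omega_j)^{-1/2}\Big(1-\frac{\omega_j}{\delta_0(1+\omega_j)}\Big)^{-\delta_0/2}\le e^{k_0\delta_0\sum_j|B_j|}.$$
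Hölder's inequality now gives (R2) with $\delta=k_0\delta_0$.

**Formula (1).** Let $\Psi$ be the spectral density, which is positive and analytic. Let $D_r(\vartheta)$ be the $r\times r$ Toeplitz determinant of $\Psi(\cdot,\vartheta)$, and let $a_k(\vartheta)$ be the Fourier coefficients of $\log\Psi(\cdot,\vartheta)$. The strong Szegő theorem [21] states that
$$\log D_r(\vartheta)=r\,a_0(\vartheta)+\sum_{k\ge1}k|a_k(\vartheta)|^2+o(1)\qquad(r\to\infty).$$

Periodize the covariance in the second coordinate with period $p$. This defines a Gaussian field on the cylinder $\mathbb Z\times\mathbb Z_p$. Let $I_{r,p}$ be the mutual information between two adjacent bands of width $r$. A Fourier transform in the second coordinate, with $\vartheta_l=2\pi l/p$, gives
$$I_{r,p}=\frac12\sum_{l=1}^p\big(2\log D_r(\vartheta_l)-\log D_{2r}(\vartheta_l)\big)\ \xrightarrow[r\to\infty]{}\ \frac12\sum_{l=1}^p\sum_{k\ge1}k|a_k(\vartheta_l)|^2 .$$
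By Parseval's identity, this limit divided by $p$ tends to the right-hand side of (1) as $p\to\infty$.

The proof of (R1) applies on the cylinder with constants independent of $p$. The proof of (5) then gives, uniformly in $r\ge m$,
$$|I_{r,p}/p-j_m^{(p)}/m|=O(m/p+g/m),$$
where $j_m^{(p)}$ is the mutual information of two facing tiles on the cylinder. For fixed $m$ we have $j_m^{(p)}\to j_m(0)$ as $p\to\infty$. Letting $r$, $p$ and $m$ tend to infinity, in this order, proves (1). ∎
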